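# A One-Inequality Proof for the Distributed Event-Triggered Subgradient Method With General Step-Size

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The optimization theorem of Li and Mu for an event-triggered projected subgradient method is corrected and given a short proof. The setting is convex objectives, compact convex constraints, and balanced, uniformly jointly connected digraphs with nondegenerate weights. First, one energy inequality is derived, without products of stochastic matrices or bounds on the projection error. Second, it is used to prove consensus and convergence to the optimal set for every vanishing nonsummable step-size, provided that the ratio of threshold to step-size tends to zero. For the step-size $1/\sqrt{l+1}$, the threshold $c/(l+1)$, and common or linearly regular constraints, the same inequality gives an objective error $O(\ln(L+1)/\sqrt L)$ at both the ergodic average and the current state. Finally, examples show why a correction is needed. In particular, the published claim of convergence to a single point can fail when the minimizer is not unique.

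**INDEX TERMS** Distributed optimization, event-triggered communication, general step-size, energy inequality, time-varying digraph.

## I. INTRODUCTION

In distributed optimization, agents minimize a sum of private convex functions by exchanging estimates with their neighbors. Li and Mu [1] studied an event-triggered version of the distributed subgradient methods of [2], [3]. Their main result, [1, Theorem 3], asserts that all states converge to an optimal point, with rate $O(\ln(L+1)/\sqrt L)$, although the step-size is not square summable. Their argument uses a common constraint set and the schedules fixed in their Remarks 1 and 3, namely

$$\alpha(l)=\frac1{\sqrt{l+1}},\qquad E(l)=\frac c{l+1}, \tag{1}$$

where $\alpha$ is the step-size and $E$ bounds the triggering thresholds. The rate that they estimate concerns objective values.

Read literally, the theorem is false even in that setting, because the states can oscillate inside the optimal set forever (Example 1). The argument in [1] infers the existence of a limit from consensus, after its equation (52) and again in its Step 4. In the same setting, we prove the theorem with one change: the states converge to the optimal *set*, and hence to the minimizer when it is unique.

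### A. GENERAL STEP-SIZE

Ergodic rates of order $\ln L/\sqrt L$ over time-varying digraphs appear in [4]. Square summability of the step-size is removed in [5], [6], which assume exact communication and are the closest predecessors of our Theorem 1. Our proof shares with [5] the classical idea [7] that the iterates enter a neighborhood of the optimal set and are then trapped there.

For the current state we use the suffix-averaging idea of Shamir and Zhang [8]. The closest recent decentralized analysis is that of Wu, Yin, Dai and Wang [9], who also discuss earlier last-iterate results. They treat stochastic subgradients with a fixed symmetric weight matrix, a common constraint and exact communication.

### B. COMMUNICATION TOPOLOGY

The analyses in [1], [3], [5], [9] first establish consensus and then insert it into a descent inequality. The first stage rests on convergence of matrix products or, in [9], on a spectral gap. Quadratic Lyapunov functions offer another route to consensus [10], [11]. In particular, Nedić and Liu [11] bound the Lyapunov decrement from below by the Cauchy–Schwarz inequality along a path. We apply their device to a graph whose vertices are agent–time pairs, and we apply it inside the descent inequality itself.

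### C. LOCAL CONSTRAINTS

Different constraint sets are treated in [3], [12]–[14]. In [12], [13], the squared projection or proximal errors are kept in the descent inequality and related to disagreement through matrix products. We keep a larger quadratic term, which controls disagreement directly.

### D. EVENT-TRIGGERED COMMUNICATION

The triggering rule of [1] builds on [15], [16]. As in [1], its effect is treated as an additive error of the size of the threshold.

This paper makes three contributions.

1) One inequality (Lemma 1) replaces the transition-matrix estimate, the projection-error estimate, the convolution lemma and the preliminary consensus theorem of [1]. It is proved from the defining inequalities of projections and subgradients.

2) Under the standing assumptions of Section II, this inequality gives consensus and convergence to the optimal set whenever $E(l)/\alpha(l)\to0$ (Theorem 1). Under (1), with common or linearly regular constraints, three choices of its free point give the consensus, ergodic and current-state rates (Theorem 2).

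3) Explicit examples show that the qualifications in these theorems cannot simply be deleted.

Section II sets up the problem and the algorithm. Section III contains the proofs, which invoke no result from the papers above. Section IV gives the examples, and Section V concludes.

*Notations:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. The distance from $x$ to a set $\mathcal Y$ is $d(x,\mathcal Y)$. The letter $C$ denotes a positive constant that may change from line to line. It never depends on a time index or on the comparison point $u$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. GRAPH THEORY

At time $l=0,1,\dots$, the agents $\mathcal V=\{1,\dots,N\}$ have weights $a_{ij}(l)\ge0$ with $a_{ii}(l)=0$. The digraph $\mathcal G(l)$ contains the edge $(i,j)$ when $a_{ij}(l)>0$. It is *balanced* if $\sum_j a_{ij}(l)=\sum_j a_{ji}(l)$ for every $i$. Given a gain $h>0$, put

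$$\bar a_{ij}(l)=h\,a_{ij}(l)\quad(i\ne j),\qquad \bar a_{ii}(l)=1-h\sum_j a_{ij}(l).$$

For a balanced digraph, all rows and columns of $[\bar a_{ij}(l)]$ sum to one.

*Assumption 1:* Every $\mathcal G(l)$ is balanced. There is $\mu\in(0,1)$ such that $\bar a_{ii}(l)\ge\mu$, and $\bar a_{ij}(l)\ge\mu$ whenever $\bar a_{ij}(l)>0$.

*Assumption 2:* There are integers $B$ and $1\le l_1<l_2<\cdots$, with $l_{m+1}-l_m\le B$, such that the union of the $\mathcal G(l)$ over each block $J_m=\{l_m,\dots,l_{m+1}-1\}$ is strongly connected.

### B. CONVEX OPTIMIZATION

A subgradient $g$ of a convex function $\varphi:\mathbb R^n\to\mathbb R$ at $x$ satisfies

$$\langle g,x-u\rangle\ge\varphi(x)-\varphi(u),\qquad u\in\mathbb R^n. \tag{2}$$

The subgradients of such a function are bounded on bounded sets. The projection onto a nonempty closed convex set $\mathcal Y$ satisfies

$$\langle P_{\mathcal Y}[z]-z,\;P_{\mathcal Y}[z]-u\rangle\le0,\qquad u\in\mathcal Y. \tag{3}$$

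### C. PROBLEM FORMULATION

The problem is

$$\text{minimize } f(x)=\sum_{i=1}^N f_i(x)\quad\text{subject to } x\in\mathcal X=\bigcap_{i=1}^N\mathcal X_i. \tag{4}$$

*Assumption 3:* Each $f_i:\mathbb R^n\to\mathbb R$ is convex, each $\mathcal X_i$ is compact and convex, and $\mathcal X\neq\emptyset$.

Write $f^*$ for the optimal value and $\mathcal X^*$ for the optimal set, which is nonempty, compact and convex. Fix a closed ball $\mathcal K$, of diameter $D$, that contains all the $\mathcal X_i$ and all initial states. Let $G$ bound the subgradients of every $f_i$ on $\mathcal K$. By (2), each $f_i$ is $G$-Lipschitz on $\mathcal K$.

*Definition 1:* The constraints are *linearly regular* if, for some $\rho>0$,

$$d(x,\mathcal X)\le\rho\max_i d(x,\mathcal X_i),\qquad x\in\mathcal K. \tag{5}$$

A common constraint set satisfies (5) with $\rho=1$. This condition will be used only for rates.

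### D. EVENT-TRIGGERED ALGORITHM

Let $g_i(l)$ be a subgradient of $f_i$ at $x_i(l)$. The algorithm of [1] is

$$
\begin{aligned}
z_i(l)&=x_i(l)+h\sum_j a_{ij}(l)\big(\tilde x_{ji}(l)-\tilde x_{ij}(l)\big)-\alpha(l)g_i(l),\\
x_i(l+1)&=P_{\mathcal X_i}[z_i(l)].
\end{aligned}\tag{6}
$$

Here $\tilde x_{ij}(l)$ is the value stored for the link from $i$ to $j$. For $l\ge1$, it is reset to $x_i(l)$ if $\|x_i(l)-\tilde x_{ij}(l-1)\|\ge E_{ij}(l)$, and is left unchanged otherwise. Its initial value is any point within $E(0)$ of $x_i(0)$.

*Assumption 4:* The step-size satisfies $\alpha(l)>0$, $\alpha(l)\to0$ and $\sum_l\alpha(l)=\infty$. The thresholds satisfy $0<E_{ij}(l)\le E(l)$ and $E(l)\to0$.

The triggering rule gives $\|\tilde x_{ij}(l)-x_i(l)\|\le E(l)$. Since $h\sum_j a_{ij}(l)\le1$, it follows that

$$z_i(l)=\sum_j\bar a_{ij}(l)x_j(l)-\alpha(l)g_i(l)+\hat e_i(l),\qquad\|\hat e_i(l)\|\le2E(l). \tag{7}$$

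The ergodic average is

$$\hat x_i(L)=\frac{\sum_{l=0}^L\alpha(l)x_i(l)}{\sum_{l=0}^L\alpha(l)}.$$

*Remark 1:* Assumptions 1–4 are taken from [1]. We apply its compactness assumption to each set onto which an agent projects, and read its misprinted Assumption 7(b) in the standard way. Differentiability, and the conditions in [1] on $\sum\alpha^2$, $\sum E$ and $\sum E^2$, are not needed.

## III. MAIN RESULTS

### A. THE ENERGY INEQUALITY

For $m\ge1$, define

$$V_m(u)=\sum_i\|x_i(l_m)-u\|^2,\qquad s_m=\sum_{l\in J_m}\alpha(l),\qquad w_m=x_1(l_m),$$

$$\Delta_m=\operatorname{diam}\{x_i(l):\ i\in\mathcal V,\ l_m\le l\le l_{m+1}\}.$$

Thus $\Delta_m$ measures both the disagreement and the motion of the agents during a block.

*Lemma 1:* Under Assumptions 1–4, for every $m\ge1$ and $u\in\mathcal X$,

$$V_{m+1}(u)+\gamma\Delta_m^2+2s_m\big[f(w_m)-f(u)\big]\le V_m(u)+\varepsilon_m, \tag{8}$$

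where

$$\gamma=\frac{\mu}{2N(B+1)},\qquad \varepsilon_m=\frac{4N^2G^2}{\gamma}s_m^2+4ND\sum_{l\in J_m}E(l).$$

*Proof:* **Step 1:** Expand the projection inequality. Fix $l\in J_m$, omit it from the notation, and write $x_i^+=x_i(l+1)$. By (3) and (7),

$$\sum_j\bar a_{ij}\langle x_i^+-x_j,\;x_i^+-u\rangle\le\langle\hat e_i-\alpha g_i,\;x_i^+-u\rangle. \tag{9}$$

On the left, use

$$2\langle x_i^+-x_j,\;x_i^+-u\rangle=\|x_i^+-x_j\|^2+\|x_i^+-u\|^2-\|x_j-u\|^2.$$

On the right, $\langle\hat e_i,x_i^+-u\rangle\le2DE$, and (2) gives

$$\langle g_i,x_i^+-u\rangle\ge f_i(x_i)-f_i(u)-G\Delta_m\ge f_i(w_m)-f_i(u)-2G\Delta_m.$$

Sum twice (9) over $i$ and over $l\in J_m$. The rows and columns of $[\bar a_{ij}]$ sum to one, so the squared distances to $u$ telescope:

$$V_{m+1}(u)+Q_m+2s_m[f(w_m)-f(u)]\le V_m(u)+4NGs_m\Delta_m+4ND\sum_{l\in J_m}E(l), \tag{10}$$

where

$$Q_m=\sum_{l\in J_m}\sum_{i,j}\bar a_{ij}(l)\,\|x_i(l+1)-x_j(l)\|^2.$$

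**Step 2:** Bound $Q_m$ along a path. Form an undirected graph on the pairs $(i,l)$ with $l_m\le l\le l_{m+1}$, joining $(j,l)$ to $(i,l+1)$ whenever $\bar a_{ij}(l)>0$. The pairs belonging to one agent form a chain, because $\bar a_{ii}(l)>0$. Assumption 2 links these chains, so the graph is connected.

Two pairs whose states are at distance $\Delta_m$ are therefore joined by a simple path with fewer than $N(B+1)$ edges. These edges correspond to distinct terms of $Q_m$, each with weight at least $\mu$. The triangle and Cauchy–Schwarz inequalities give $\Delta_m^2\le N(B+1)Q_m/\mu$, that is, $Q_m\ge2\gamma\Delta_m^2$.

Insert this bound in (10) and use $4NGs_m\Delta_m\le\gamma\Delta_m^2+4N^2G^2s_m^2/\gamma$. This gives (8). ■

### B. CONSENSUS AND OPTIMIZATION

*Theorem 1 (Consensus and optimization):* Let Assumptions 1–4 hold, and suppose that $E(l)/\alpha(l)\to0$, as is the case for (1). Then, for all $i,j\in\mathcal V$,

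$$\|x_i(l)-x_j(l)\|\to0,\qquad d(x_i(l),\mathcal X^*)\to0,\qquad f(x_i(l))\to f^*.$$

In particular, if (4) has a unique minimizer $x^*$, then $x_i(l)\to x^*$ for every $i$.

*Proof:* Put $U_m=\min_{u\in\mathcal X^*}V_m(u)$. Taking the minimizing $u$ in (8) gives

$$\gamma\Delta_m^2+2s_m[f(w_m)-f^*]\le U_m-U_{m+1}+\varepsilon_m. \tag{11}$$

By hypothesis, $s_m\to0$, $\sum_m s_m=\infty$ and $\varepsilon_m=o(s_m)$.

**Step 1:** Show that for every $\eta>0$ there is $\delta>0$ such that

$$U_{m+1}\le\max\{\eta,\;U_m-\delta s_m\}\quad\text{for all large } m. \tag{12}$$

Otherwise there are $m_1<m_2<\cdots$ with $U_{m_k+1}>\eta$ and $U_{m_k}-U_{m_k+1}<s_{m_k}/k$. Along this subsequence, the right side of (11) is at most $o(s_m)$. Since $f$ is bounded on $\mathcal K$, this forces $\Delta_m\to0$. Dividing (11) by $s_m$ also gives $\limsup f(w_m)\le f^*$.

Pass to a further subsequence on which $w_m\to w$. Since $d(w_m,\mathcal X_i)\le\Delta_m$ for every $i$, the point $w$ is feasible, and so $w\in\mathcal X^*$. Then

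$$\eta<U_{m+1}\le V_{m+1}(w)\le N\big(\Delta_m+\|w_m-w\|\big)^2\to0,$$

a contradiction.

**Step 2:** Pass to the limit. Since $\sum s_m=\infty$, inequality (12) forces $U_m$ to enter $[0,\eta]$ and remain there. As $\eta$ is arbitrary, $U_m\to0$, and (11) then gives $\Delta_m\to0$. For $l\in J_m$,

$$\|x_i(l)-x_j(l)\|\le\Delta_m,\qquad d(x_i(l),\mathcal X^*)\le\Delta_m+\sqrt{U_m}.$$

Convergence of the values follows because $f$ is Lipschitz on $\mathcal K$. ■

*Remark 2:* Consensus alone needs no relation between $E$ and $\alpha$. The proofs use $z_i(l)$ only through (7), so we may count $-\alpha g_i$ as part of the error and replace $E$ by $E'=E+G\alpha/2$. Theorem 1 then applies with zero objectives and the step-size $\sqrt{E'(l)}+1/(l+1)$. This recovers [1, Theorem 1].

*Theorem 2 (Rates):* Let Assumptions 1–4 hold with the schedules (1), and let the constraints be common or, more generally, linearly regular. Then, for all $i,j\in\mathcal V$,

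$$\|x_i(L)-x_j(L)\|=O(1/\sqrt L),$$

and each of

$$\|\hat x_i(L)-\hat x_j(L)\|,\qquad|f(\hat x_i(L))-f^*|,\qquad|f(x_i(L))-f^*|$$

is $O(\ln(L+1)/\sqrt L)$.

*Proof:* For $l\in J_m$ we have $m\le l<(l_1+B)m$. Hence $\alpha(l)$ and $s_m$ lie between two positive multiples of $m^{-1/2}$, and $\varepsilon_m\le Cs_m^2$.

Let $u_m$ minimize $V_m$ over $\mathcal X$, and put $W_m=V_m(u_m)$ and $F_m=f(u_m)-f^*\ge0$. By (5), $d(w_m,\mathcal X)\le\rho\Delta_m$, so

$$\|w_m-u_m\|^2\le W_m\le V_m(P_{\mathcal X}[w_m])\le N(1+\rho)^2\Delta_m^2. \tag{13}$$

Replacing $f(w_m)$ by $f(u_m)$ in (8) therefore costs at most $Cs_m\Delta_m\le\frac\gamma2\Delta_m^2+Cs_m^2$. Thus

$$V_{m+1}(u)+\frac\gamma2\Delta_m^2+2s_m[f(u_m)-f(u)]\le V_m(u)+Cs_m^2,\qquad u\in\mathcal X. \tag{14}$$

We now make three choices of $u$. Throughout, $L\ge l_1$ and $M$ is the index with $L\in J_M$.

**Step 1:** Take $u=u_m$ to obtain consensus. Inequality (14) gives

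$$W_{m+1}+\frac\gamma2\Delta_m^2\le W_m+\frac Cm. \tag{15}$$

By (13), $W_{m+1}\le(1-\lambda)W_m+C/m$, where $\lambda=\gamma/(2N(1+\rho)^2)\in(0,1)$. For large $m$, this implies

$$(m+1)W_{m+1}\le(1-\lambda/2)\,mW_m+C,$$

so $mW_m$ is bounded. Now (15) gives $\Delta_m^2\le C/m$, and (13) yields

$$\|x_i(l)-u_m\|\le C\alpha(l),\qquad l\in J_m. \tag{16}$$

This proves the first assertion.

**Step 2:** Take $u\in\mathcal X^*$ to obtain the ergodic rates. Summing (14) gives

$$\sum_{m=1}^M s_mF_m\le C\ln(M+1). \tag{17}$$

Set $u(l)=u_m$ for $l\in J_m$, and $u(l)=u_1$ for $l<l_1$. Let $\hat u(L)\in\mathcal X$ be the ergodic average of this sequence. We have $\sum_{l\le L}\alpha(l)\ge\sqrt L$ and $\sum_{l\le L}\alpha(l)^2\le C\ln(L+1)$. Hence (16), (17) and convexity give

$$\|\hat x_i(L)-\hat u(L)\|\le C\frac{\ln(L+1)}{\sqrt L},\qquad 0\le f(\hat u(L))-f^*\le C\frac{\ln(L+1)}{\sqrt L}.$$

Both ergodic assertions follow, since $f$ is Lipschitz on $\mathcal K$.

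**Step 3:** Take $u=u_k$ to obtain the rate at the current state. Following the idea of [8], define for $1\le k\le M$

$$T_k=\sum_{m=k}^Ms_m,\qquad S_k=\frac1{T_k}\sum_{m=k}^Ms_mF_m.$$

Sum (14) over $k\le m\le M$ with $u=u_k$. Since $W_k\le Cs_k^2$, and $s_m\le Cs_k$ for $m\ge k$,

$$2T_k(S_k-F_k)\le W_k+C\sum_{m=k}^Ms_m^2\le Cs_kT_k.$$

For $k<M$, we have $T_kS_k=s_kF_k+T_{k+1}S_{k+1}$ and $T_{k+1}\ge(M-k)/(C\sqrt M)$. Therefore

$$S_{k+1}-S_k=\frac{s_k(S_k-F_k)}{T_{k+1}}\le\frac{C\sqrt M}{k(M-k)}=\frac C{\sqrt M}\Big(\frac1k+\frac1{M-k}\Big).$$

By (17), $S_1\le C\ln(M+1)/\sqrt M$. Summing the last display over $k$ gives

$$F_M=S_M\le C\frac{\ln(M+1)}{\sqrt M}.$$

Finally, (16) gives $|f(x_i(L))-f^*|\le F_M+C\alpha(L)$, and $M\le L<(l_1+B)M$. ■

## IV. EXAMPLES

All four examples have continuously differentiable convex objectives and satisfy Assumptions 1–4. They also satisfy $\sum\alpha^2=\infty$, $\sum E=\infty$ and $\sum E^2<\infty$, as required in [1].

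*Example 1 (The states need not have a limit):* Take $N=3$, $n=1$, $h=1$, $\mathcal X_i=[-3,3]$, and

$$f_i(x)=\tfrac12d(x,[-2,2])^2,\qquad\alpha(l)=\frac1{\sqrt{l+1}},\qquad E_{ij}(l)=E(l)=\frac6{l+1}.$$

With indices modulo 3, let $a_{i,i\pm1}(l)=(0.9\pm\theta_l)/2$, where the numbers $\theta_l\in[-0.8,0.8]$ will be chosen below. Every graph is complete and balanced, and Assumption 1 holds with $\mu=0.04$.

Start from $x_i(0)=\tilde x_{i,i+1}(0)=9/4$ and $\tilde x_{i,i-1}(0)=2$. By symmetry, the quantities $x=x_i$, $p=\tilde x_{i,i-1}$ and $q=\tilde x_{i,i+1}$ do not depend on $i$, and (6) becomes

$$x(l+1)=P_{[-3,3]}\big[x(l)+\theta_l\big(p(l)-q(l)\big)-\alpha(l)f_1'(x(l))\big]. \tag{18}$$

Set $\theta_l=0$ for $l\le10$. Then $x(l)=2$ for $1\le l\le11$, and no trigger occurs during this period. We will keep $x(l)$ in $[-2,2]$, where the gradient vanishes and the projection is inactive.

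Suppose that, at time $3k-1$, the values $p,q$ are the endpoints of an interval $I_k$ of length $1/k$, and that $x$ is one of them. This holds for $k=4$. Choose an interval $I_{k+1}$ of length $1/(k+1)$ adjoining $I_k$ on either side. Move $x$ in three equal steps to the endpoint of $I_{k+1}$ that is not in $I_k$.

- Each step has length less than $2/(3k)$. While $|p-q|=1/k$, it is realized in (18) with $|\theta_l|<2/3$.
- At times $3k$ and $3k+1$, the distance from $x$ to either stored value is at most $\frac1k+\frac2{3(k+1)}$. For $k\ge4$ this is less than $\frac2{k+1}=E(3k+2)$, so no trigger occurs.
- At time $3k+2$, the two distances are $\frac1{k+1}$ and $\frac1k+\frac1{k+1}$. Only the second reaches the threshold, so $p,q$ become the endpoints of $I_{k+1}$.

The construction therefore continues for every $k$. Stage $k$ moves $x$ in the chosen direction by at least $1/(k+1)$ and by less than $1/2$. Choose stages to the left until $x\le-1$, then to the right until $x\ge1$, and repeat. Each passage ends because the harmonic series diverges. The state stays in $\mathcal X^*=[-2,2]$ for $l\ge1$, but

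$$\liminf_{l\to\infty}x_i(l)\le-1,\qquad\limsup_{l\to\infty}x_i(l)\ge1.$$

Hence equation (47) of [1, Theorem 3] fails, even under (1) and with a common constraint.

*Remark 3:* If one requires $\tilde x_{ij}(0)=x_i(0)$, take $p(0)=9/4$ and lower the thresholds $E_{i,i-1}(1)$ to $1/4$, as [1, Assumption 6] permits. The trajectory of $x$ is unchanged. We do not decide whether a limit must exist when this initialization and identical thresholds on all links are imposed together.

*Example 2 (Some relation between $E$ and $\alpha$ is needed):* In Example 1, replace the objectives by $f_i(x)=x^2/2$, so that $\mathcal X^*=\{0\}$. We reproduce the same trajectory with a different step-size.

Set $\alpha(0)=1/9$, which gives $x(1)=2$. The trajectory crosses zero infinitely often, so $|x(l)|\le|p(l)-q(l)|$ at infinitely many times $l\ge1$. At the $j$th such time, set $\alpha(l)=1/(10\sqrt j)$. At all other times $l\ge1$, set $\alpha(l)=|p(l)-q(l)|/20$. Then $\alpha(l)\to0$ and $\sum\alpha=\sum\alpha^2=\infty$.

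For $l\ge1$, the gradient term in (18) has size at most $|p(l)-q(l)|/10$. It is canceled by changing $\theta_l$ by at most $0.1$, which keeps $|\theta_l|<0.8$. Thus the numbered assumptions of [1], without (1) or a substitute, do not imply even $d(x_i(l),\mathcal X^*)\to0$.

*Example 3 (The rates can fail without regularity):* Take $N=n=2$, $h=1$, $a_{12}=a_{21}=1/2$, $f_i(t,v)=-t$, and

$$\mathcal X_1=\{(t,v):t^2\le v\le1\},\qquad\mathcal X_2=\{(t,v):-1\le v\le-t^2\}.$$

Then $\mathcal X=\{0\}$ and $f^*=0$. Use (1), with link thresholds small enough that every change of state is transmitted. Starting from $(1,\pm1)$, the states are $(t_l,\pm t_l^2)$, where

$$t_{l+1}+2t_{l+1}^3=t_l+\alpha(l),\qquad0<t_l\le1.$$

Put $\sigma_l=(\alpha(l)/2)^{1/3}$, so that $t_0\ge\sigma_0$. If $t_l\ge\sigma_l$, the right side is at least $\sigma_l+2\sigma_l^3$, whence $t_{l+1}\ge\sigma_l\ge\sigma_{l+1}$. By induction, both $|f(x_i(L))-f^*|$ and $|f(\hat x_i(L))-f^*|$ are at least $2\sigma_L\ge(L+1)^{-1/6}$.

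*Example 4 (The rate does not hold for distances):* Take $N=1$, $\mathcal X=[-1,1]$, $f(x)=x^4/8$, $x(0)=1$ and the schedules (1). Then $x(l+1)=x(l)\big(1-\alpha(l)x(l)^2/2\big)$. Since $(1-t)^{-2}\le1+6t$ on $[0,1/2]$,

$$x(l+1)^{-2}\le x(l)^{-2}+3\alpha(l).$$

Hence $d(x(L),\mathcal X^*)\ge(1+6\sqrt L)^{-1/2}$, which is not $O(\ln(L+1)/\sqrt L)$.

## V. CONCLUSION

The projection inequality already contains a quadratic term that controls the diameter of all states in a connectivity block. Keeping this term removes the need for a preliminary consensus theory. Under Assumptions 1–4, the resulting inequality proves consensus and convergence to the optimal set when $E=o(\alpha)$. With the schedules and common constraint used in [1], or with linearly regular constraints, it also proves the rate $O(\ln(L+1)/\sqrt L)$ for ergodic and current objective values. Convergence to a single point follows when the minimizer is unique, and can fail otherwise.
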